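# Exact uniform rates for Monge–Kantorovich quantiles, ranks, and signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Galichon, Hallin and Henry proved that empirical transport quantiles and ranks are uniformly consistent on compact sets. For random samples in dimension $d\ge3$, we show that the uniform error divided by $(\log n/n)^{1/d}$ converges almost surely, and we identify the limit. It is an explicit local factor times the best constant in a Sobolev-type inequality for the log-determinant. We also find the exact tail exponent of the error, and exact rates for ranks, signs and depth regions. All these results follow from a functional strong law and a large deviation principle for the magnified empirical potential. The population map needs to be smooth only near the set under study.

## 1. Introduction

On the real line, the accuracy of sample quantiles and ranks is known down to the constant. In $\mathbb R^d$, Chernozhukov, Galichon, Hallin and Henry [10] take as quantile map $\mathrm Q$ of a distribution $P$ the gradient of a convex function sending a reference distribution $F$ to $P$. The rank map $\mathrm R$ is its inverse. Their main result, Theorem 3.1 of [10], says that the empirical maps $\hat{\mathrm Q}_n$ and $\hat{\mathrm R}_n$ converge in probability, uniformly on compact interior sets. It gives no rate.

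Almost sure versions were proved by Hallin, del Barrio, Cuesta-Albertos and Matrán [20] and by Ghosal and Sen [14]. For smooth, strongly convex potentials, the mean squared error is $O(n^{-2/d})$ when $d\ge3$ [22]. Monotonicity converts such bounds into uniform ones, with a loss in the exponent [1, 14]. González-Sanz, Mordant and Sheng [18] obtain faster $L^1$ rates for the potentials.

The closest work concerns uniform points on a torus. Goldman, Huesmann and Otto [16] and Goldman and Huesmann [15] control the displacement down to the microscopic scale. For two samples and $d\ge3$, Goldman, Koch and Trevisan [17] obtain displacement bounds of order $n^{-1/d}(\log n)^{1+1/d}$. A different coupling, the one minimizing the largest displacement, has cost of order
$$r_n:=(\log n/n)^{1/d}$$
for $d\ge3$ [25, 13], and its planar asymptotics were recently found in [9].

To our knowledge, for $d\geq3$ the normalized uniform error of $\hat{\mathrm Q}_n$ was not known to converge, even for uniform distributions. We prove that it does. The limit involves the constant
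$$\kappa_d:=\sup\Big\{\|\nabla w\|_\infty:\ w\in C_c^\infty(\mathbb R^d),\ I+D^2w>0,\ -\int\log\det(I+D^2w)\le1\Big\}.\tag{1.1}$$
For instance, if $F=P$ is uniform on $[0,1]^d$ and $K$ is a closed ball in the open cube, then almost surely $\sup_K|\hat{\mathrm Q}_n-\mathrm Q|\sim\kappa_dr_n$. For general $F$ and $P$ we obtain:

(a) the almost sure limit and the exact tail exponent of the uniform errors of $\hat{\mathrm Q}_n$ and $\hat{\mathrm R}_n$, over sets of any dimension;

(b) a description of all the local shapes that the empirical map takes at scale $r_n$;

(c) exact rates for scalar ranks, signs and depth regions under the spherical uniform reference.

The largest errors come from unusual configurations of about $\log n$ observations. At that scale the transport problem is nonlinear, so linearization cannot give the constant. We show that the magnified potentials approach solutions of a Monge–Ampère problem on the whole space, and that a solution occurs precisely when its entropy is small enough. The main analytic step, Theorem A.1, approximates every solution of finite entropy by the smooth functions in (1.1).

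Several ingredients are borrowed. The linearization used at larger scales comes from [8, 2], and Lemma B.3 is a variant of estimates in [16, 18]. The use of compactness together with a Liouville theorem is in the tradition of [3]. Entropy balls occur as limit sets of univariate empirical and quantile increments in Deheuvels and Mason [11].

We work with independent observations, a known reference and a locally smooth population map. In these respects our setting is narrower than that of [10]. On the other hand, we do not assume that $\mathrm Q$ is a global homeomorphism, and $P$ is arbitrary away from the region studied, apart from having compact support. The plane is not treated.

### Notation and conventions

Throughout, $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d_H$ for Hausdorff distance. The ball $B_t$ is centered at zero, $\omega_d$ is the volume of $B_1$, and $\#$ denotes push-forward. Fix a smooth radial probability density $\eta$ supported in $\{1/2<|x|<1\}$, and put $\eta_s=s^{-d}\eta(\cdot/s)$. Constants $c,C$ may change from line to line. Where measurability is in question, probabilities are outer in upper bounds and inner in lower bounds.

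### Outline

Section 2 sets up the population objects, Section 3 states the limit theorems, and Section 4 bounds $\kappa_d$. Appendix A states the deterministic results, and Appendix B contains the proofs.

## 2. Vector quantiles and ranks and the entropy of a potential

### 2.1. Conditions on $F$ and $P$

Let $F$ and $P$ be probability measures on compact convex sets $\mathcal U,\mathcal Y\subset\mathbb R^d$, and let $F$ have a density $f$. Let $(\psi,\psi^*)$ minimize $\int\psi\,dF+\int\psi^*dP$ among conjugate pairs, that is, pairs with
$$\psi(u)=\max_{y\in\mathcal Y}[u\cdot y-\psi^*(y)],\qquad \psi^*(y)=\max_{u\in\mathcal U}[u\cdot y-\psi(u)].$$
As in [10], $\mathrm Q(u)$ and $\mathrm R(y)$ are any maximizers in these formulas. The first formula extends $\psi$ to a Lipschitz convex function on $\mathbb R^d$. We have $\mathrm Q(u)\in\partial\psi(u)$, $y\in\partial\psi(\mathrm R(y))$ and $\nabla\psi\#F=P$; see [26].

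**(F)** $F=\Phi\#\mu$, where $\Phi\in C^2(\mathbb R^d;\mathbb R^d)$ has bounded first and second derivatives, and $\mu$ is a probability measure on a bounded connected Lipschitz domain $\mathcal X$, with density bounded away from zero and infinity.

**(R)** On an open set $\mathcal V\subset\mathcal U$, the function $\psi$ is $C^2$, the density $f$ is positive, $A:=D^2\psi$ is positive definite, and $f$ and $A$ are locally Hölder continuous.

Under (R), $\mathrm Q$ is a $C^1$ diffeomorphism of $\mathcal V$ onto its image, and by convexity no other point is sent into that image. Hence $P$ has a density $p$ there, with $p(\mathrm Q(u))\det A(u)=f(u)$. For $u\in\mathcal V$, set
$$m_u=[f(u)\,p(\mathrm Q(u))]^{1/(2d)},\qquad S_u=m_uA(u)^{1/2},\qquad T_u=m_uA(u)^{-1/2}.$$
Then $\det S_u=f(u)$ and $\det T_u=p(\mathrm Q(u))$. In the coordinates $S_u(u'-u)$ and $Z_u(y):=T_u(y-\mathrm Q(u))$, both densities equal one at the origin, and $\mathrm Q$ has derivative $I$ there.

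**Remark 2.1 (Sufficient conditions).** Condition (F) holds for the uniform law on a cube. It also holds for the spherical uniform law $U_d$, whose radius and direction are independent and uniform. For this, take $\mathcal X=\{1<|x|<2\}$, $d\mu\propto|x|^{1-d}dx$, and $\Phi(x)=x-x/|x|$ for $|x|\ge1$.

Condition (C) of [10] makes $\mathrm Q$ a homeomorphism between the interiors of the supports. Under it, Caffarelli's interior estimates [6] give (R) wherever the two densities are positive and locally Hölder. For Hölder densities bounded above and below on bounded open sets of any shape, (R) holds on an open set of full measure [12]. When $F=U_d$, the origin is excluded from $\mathcal V$.

### 2.2. Entropy

For a Radon measure $\nu$ on $\mathbb R^d$, let $H(\nu)=\int(\varrho\log\varrho-\varrho+1)$ if $\nu$ has a density $\varrho$, and $H(\nu)=\infty$ otherwise. We use the standard dual formula
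$$H(\nu)=\sup_{g\in C_c(\mathbb R^d)}H_g(\nu),\qquad H_g(\nu):=\int g\,d\nu-\int(e^g-1)\,dx.\tag{2.1}$$

Let $\mathcal C$ be the space of finite convex functions on $\mathbb R^d$ vanishing at zero, with a metric for locally uniform convergence. For $\phi\in\mathcal C$, put $v_\phi(x)=\nabla\phi(x)-x$ and $\nu_\phi=\nabla\phi\#\mathrm{Leb}$.

**Definition 2.1 (Entropy of a potential).** Let $\mathcal C_0$ consist of those $\phi\in\mathcal C$ for which $v_\phi$ is essentially bounded and $\int\eta_tv_\phi\to0$ as $t\to\infty$. Set $\mathcal I(\phi)=H(\nu_\phi)$ on $\mathcal C_0$, and $\mathcal I=\infty$ elsewhere.

Let $\mathcal C_{\rm sm}\subset\mathcal C_0$ consist of the functions $|x|^2/2+w(x)-w(0)$ with $w\in C_c^\infty$ and $I+D^2w>0$. For these, a change of variables gives $\mathcal I(\phi)=-\int\log\det D^2\phi$, the integral in (1.1). The dilation $\phi\mapsto\lambda^2\phi(\cdot/\lambda)$ multiplies $\|v_\phi\|_\infty$ by $\lambda$ and $\mathcal I$ by $\lambda^d$.

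## 3. Exact rates for empirical quantiles, ranks and depth

### 3.1. Uniform errors of the empirical maps

Let $Y_1,Y_2,\dots$ be independent with law $P$, and let $\hat P_n$ be the empirical measure of the first $n$. Define $\hat\psi_n,\hat{\mathrm Q}_n,\hat{\mathrm R}_n$ as in Section 2.1, with $\hat P_n$ in place of $P$ and with any choice of optimizers. We measure errors over sets of the following kind.

**(K)** $K\subset\mathcal V$ is compact and nonempty, and every nonempty relatively open subset of $K$ has box-counting dimension $\gamma d$.

Thus $\gamma=1$ for the closure of an open set, $\gamma=1-1/d$ for a sphere, and $\gamma=0$ for a point. Put
$$\Delta_n^{\mathrm Q}=\sup_{u\in K}|\hat{\mathrm Q}_n(u)-\mathrm Q(u)|,\qquad c_{\mathrm Q}=\kappa_d\max_{u\in K}\|T_u^{-1}\|,$$
$$\Delta_n^{\mathrm R}=\sup_{y\in \mathrm Q(K)}|\hat{\mathrm R}_n(y)-\mathrm R(y)|,\qquad c_{\mathrm R}=\kappa_d\max_{u\in K}\|S_u^{-1}\|.$$

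**Theorem 3.1 (Exact uniform error of empirical transport maps).** *Assume (F), (R) and (K). Let $(\Delta_n,c_*)$ be either $(\Delta_n^{\mathrm Q},c_{\mathrm Q})$ or $(\Delta_n^{\mathrm R},c_{\mathrm R})$. Then*
$$\Big(\frac n{\log n}\Big)^{1/d}\Delta_n\longrightarrow\gamma^{1/d}c_*$$
*almost surely and in every $L^q$, $q<\infty$. Moreover, for each $t>\gamma^{1/d}c_*$,*
$$\mathbb P(\Delta_n>t\,r_n)=n^{\gamma-(t/c_*)^d+o(1)}.$$

The supremum of $d_H(\hat{\mathrm Q}_n(K'),\mathrm Q(K'))$ over nonempty $K'\subset K$ equals $\Delta_n^{\mathrm Q}$, and likewise for ranks. The theorem therefore gives the exact rate in all four conclusions of Theorem 3.1 of [10].

### 3.2. Local empirical potentials and their limit set

For $u\in\mathcal V$ and $s>0$, define
$$\phi^s_{n,u}(x)=\frac{m_u^2}{s^2}\Big[\hat\psi_n(u+sS_u^{-1}x)-\hat\psi_n(u)-s\,\mathrm Q(u)\cdot S_u^{-1}x\Big].$$
This is the empirical potential in the coordinates of Section 2.1, magnified by $1/s$:
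$$y\in\partial\hat\psi_n(u')\iff Z_u(y)/s\in\partial\phi^s_{n,u}\big(S_u(u'-u)/s\big).\tag{3.1}$$
Write $\phi_{n,u}=\phi_{n,u}^{r_n}$ and $\mathcal L_n=\{(u,\phi_{n,u}):u\in K\}$. We regard $\mathcal I$ as a function on $K\times\mathcal C$ as well.

**Theorem 3.2 (Functional strong law and large deviations).** *Assume (F), (R) and (K).*

*(i) Almost surely, $\mathcal L_n$ converges in Hausdorff distance to the compact set $K\times\{\phi:\mathcal I(\phi)\le\gamma\}$.*

*(ii) For closed $\mathcal E$ and open $\mathcal O$ in $K\times\mathcal C$,*
$$\limsup_n\frac{\log\mathbb P(\mathcal L_n\cap\mathcal E\ne\emptyset)}{\log n}\le-\big(\inf_{\mathcal E}\mathcal I-\gamma\big)_+,\qquad
\liminf_n\frac{\log\mathbb P(\mathcal L_n\cap\mathcal O\ne\emptyset)}{\log n}\ge-\big(\inf_{\mathcal O}\mathcal I-\gamma\big)_+.$$

The limiting family of potentials depends on neither $F$ nor $P$.

### 3.3. Empirical ranks, signs and depth regions

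Take $F=U_d$ and $\mathcal U=\bar B_1$. The rank of $y$ is $|\mathrm R(y)|$ and its sign is $\mathrm R(y)/|\mathrm R(y)|$. The upper level sets of the population and empirical depths are
$$\mathbb K(\tau)=\{y\in\mathcal Y:|\mathrm R(y)|\le\tau\},\qquad \hat{\mathbb K}_n(\tau)=\{y\in\mathcal Y:|\hat{\mathrm R}_n(y)|\le\tau\}.$$
Write $e_u=u/|u|$.

**Corollary 3.1.** *Assume (R). The following hold almost surely.*

*(i) Under (K), the uniform errors over $\mathrm Q(K)$ of the empirical ranks and signs, divided by $r_n$, converge respectively to*
$$\gamma^{1/d}\kappa_d\max_{u\in K}|S_u^{-1}e_u|\qquad\text{and}\qquad\gamma^{1/d}\kappa_d\max_{u\in K}\frac{\|(I-e_ue_u^\top)S_u^{-1}\|}{|u|}.$$

*(ii) If $\tau\in(0,1)$ is fixed and $\partial B_\tau\subset\mathcal V$, then*
$$\frac{d_H(\hat{\mathbb K}_n(\tau),\mathbb K(\tau))}{r_n}\longrightarrow\Big(1-\frac1d\Big)^{1/d}\kappa_d\max_{|u|=\tau}\frac{|S_u^{-1}e_u|}{|A(u)^{-1}e_u|}.$$

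## 4. Evaluating the constants

We have no closed form for $\kappa_d$. The following bounds determine it within a factor $2+o(1)$ as $d\to\infty$. Let
$$\beta_d=\int_0^\infty\frac{dr}{1+r^{d-1}}=\frac{\pi/(d-1)}{\sin(\pi/(d-1))}.$$

**Proposition 4.1.** *We have $1<\omega_d\kappa_d^d\le2^d\beta_d^{d-1}$. In particular, $0.62<\kappa_3<1.68$.*

For uniform points in the unit cube, the largest empty ball has radius asymptotic to $\omega_d^{-1/d}r_n$ [21]. This radius is a lower bound on the uniform error of any map with values in the sample. The strict inequality shows that optimal transport exceeds it by a constant factor.

**Example 4.1.** Let $F=U_d$ and let $P$ be uniform on $B_1$. Then $\mathrm R(y)=|y|^{d-1}y$, and (R) holds on $B_1\setminus\{0\}$. We find $c_{\mathrm Q}=\kappa_d(\omega_d\sqrt d)^{1/d}$ for every $K$. The limit in Corollary 3.1(ii) is $(1-1/d)^{1/d}c_{\mathrm Q}/\sqrt d$ for every $\tau$.

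## Appendix A. Transport maps of finite entropy

**Theorem A.1 (Approximation).** *If $\mathcal I(\phi)<\infty$, there are $\phi_i\in\mathcal C_{\rm sm}$ with $\phi_i\to\phi$ and $\limsup\mathcal I(\phi_i)\le\mathcal I(\phi)$. Consequently,*
$$|z-x|\le\kappa_d\,\mathcal I(\phi)^{1/d}\quad\text{whenever }z\in\partial\phi(x).\tag{A.1}$$
*The sets $\{\mathcal I\le a\}$, $a<\infty$, are compact.*

**Theorem A.2 (Uniqueness).** *Suppose that $\phi\in\mathcal C$ has bounded $v_\phi$, and that $\nu_\phi=\nu_{\phi_0}$ for some $\phi_0\in\mathcal C_{\rm sm}$. Then $\nabla\phi=\nabla\phi_0(\cdot-b)$ for some $b\in\mathbb R^d$. If $\phi\in\mathcal C_0$, then $\phi=\phi_0$.*

We also use two elementary facts.

**(P1)** Let $\phi_i\to\phi\in\mathcal C_0$ and $z_i\in\partial\phi_i(x_i)$. If one of the sequences $x_i,z_i$ is bounded, so is the other, and every limit point satisfies $z\in\partial\phi(x)$. This follows from convexity and the superlinear growth of $\phi$.

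**(P2)** Given $x,z$ and $a>(|z-x|/\kappa_d)^d$, some $\phi\in\mathcal C_{\rm sm}$ has $\nabla\phi(x)=z$ and $\mathcal I(\phi)<a$. To see this, dilate, rotate and translate a near maximizer $w$ in (1.1).

Finally, for $0<s\le t$ define the vector field
$$k_{s,t}(x)=\frac{x}{d\omega_d|x|^d}\int_{B_{|x|}}(\eta_s-\eta_t).$$
It is smooth and supported in $B_t$. Its derivative is symmetric, and its divergence is $\eta_s-\eta_t$. Scaling and two integrations by parts give, for $i=0,1,2$ and locally Lipschitz $w$,
$$|D^ik_{s,t}(x)|\le C(s+|x|)^{1-d-i},\qquad\int Dk_{s,t}\nabla w=\int(\eta_s-\eta_t)\nabla w.\tag{A.2}$$

## Appendix B. Proofs

For a symmetric matrix $X>-I$, of any size, put $j(X)=\operatorname{tr}X-\log\det(I+X)$. This function is convex and nonnegative. Considering eigenvalues shows that
$$\|X\|+|\log\det(I+X)|\le C\big(j(X)+\sqrt{j(X)}\big).\tag{B.1}$$
On $\mathcal C_{\rm sm}$ we have $\mathcal I(\phi)=\int j(D^2w)$, because $\int\Delta w=0$.

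### B.1. Proof of Proposition 4.1

*Upper bound.* Let $w$ be as in (1.1), translated so that $e=\nabla w(0)$ has maximal norm. Fix a unit vector $\theta$ with $a=\theta\cdot e>0$, and put $\zeta(r)=\theta^\top D^2w(r\theta)\theta$. Then $\int_0^\infty\zeta=-a$. For every $\sigma\ge0$,
$$j(D^2w(r\theta))\ge j(\zeta(r))\ge-\sigma\zeta(r)-j(\sigma).$$
Take $\sigma=(a/(\beta_dr))^{d-1}$. Integration by parts gives $\int_0^\infty j(r^{1-d})r^{d-1}dr=(1-1/d)\beta_d$, so
$$\int_0^\infty j(D^2w(r\theta))\,r^{d-1}dr\ge\frac{a^d}{d\,\beta_d^{d-1}}.$$
Now $d^{-1}\int(\theta\cdot e)_+^d\,d\theta$ is the volume of a ball of diameter $|e|$. Integrating in $\theta$ gives $1\ge\omega_d(|e|/2)^d\beta_d^{1-d}$.

*Lower bound.* We use (A.1), whose proof does not depend on this part. Let $\phi_0\in\mathcal C$ have gradient $(1+|x|^d)^{1/d}x/|x|$. Away from zero its Hessian is positive definite with determinant one, and $\partial\phi_0(0)=\bar B_1$. Since $v_{\phi_0}$ is bounded and odd, $\phi_0\in\mathcal C_0$.

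Take $g\in C_c^\infty$ equal to $x_1$ near zero. For small $\varepsilon>0$, the function $\phi=\phi_0+\varepsilon g$ lies in $\mathcal C_0$, and $\partial\phi(0)$ is a unit ball containing a point of norm $1+\varepsilon$. The measure $\nu_\phi$ vanishes on that ball. Changing variables outside it gives
$$\mathcal I(\phi)=\omega_d+\int(\det D^2\phi-1-\log\det D^2\phi)=\omega_d+O(\varepsilon^2).$$
By (A.1), $(1+\varepsilon)^d\le\kappa_d^d(\omega_d+O(\varepsilon^2))$. Hence $\omega_d\kappa_d^d>1$. ∎

### B.2. Proof of Theorem A.1

By dilation, assume that $v=v_\phi$ satisfies $|v|\le1$. Write $w=\phi-|x|^2/2$, $\nu_\phi=\varrho\,dx$ and $h=\varrho\log\varrho-\varrho+1\in L^1$. Let $D_a^2w$ be the density of the absolutely continuous part of the measure $D^2w$. The singular part is positive semidefinite.

When the gradient of a convex function transports one absolutely continuous finite measure to another, the Jacobian equation holds almost everywhere for the source ([24]; [26, Theorem 4.8]). Applying this to preimages of balls gives
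$$\lambda:=\log\varrho(\nabla\phi)=-\log\det(I+D_a^2w)\quad\text{a.e.}$$
Abbreviate $j(D_a^2w)$ to $j$, and define the nonnegative measure
$$J=\Delta w+\lambda\,dx=j\,dx+(\Delta w)_{\rm sing}.$$
Steps 1 to 4 show that $J(\mathbb R^d)\le\mathcal I(\phi)$. The difficulty is to exclude a contribution from infinity.

For $\Lambda\ge1$, let $\chi_\Lambda(x)=(1+|x|^2/\Lambda^2)^{-(d+1)/2}$ and $E_\Lambda=\chi_\Lambda*|v|^2$. We have $|D^i\chi_\Lambda(x')|\le C\Lambda^{-i}\chi_\Lambda(x)$ for $|x-x'|\le\Lambda$ and $i\le2$. Since $\Lambda^{-d}\chi_\Lambda$ is a multiple of the Poisson kernel, the semigroup property gives
$$c\,s^d\chi_\Lambda\le\chi_s*\chi_\Lambda\le Cs^d\chi_\Lambda\qquad(1\le s\le\Lambda).\tag{B.2}$$

**Step 1.** Let $\chi$ be a translate of $\chi_\Lambda$. Both $|\lambda|\,dx$ and $|\Delta w|$ have uniformly bounded mass on unit balls. For the first, use $\varrho|\log\varrho|\le C(1+h)$. For the second, use $\Delta w\ge-d$ and $|\nabla w|\le1$. We may therefore integrate by parts and use the push-forward relation, obtaining
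$$\int\chi\,dJ-\int\chi h=\int[\chi(x)-\chi(x+v)]\lambda\,dx+\int[\chi(x+v)-\chi(x)-\nabla\chi\cdot v]\,dx.$$
By (B.1), the right side is at most $C\Lambda^{-1}\int\chi|v|(j+\sqrt j)+C\Lambda^{-2}\int\chi|v|^2$. Hence, for $0<\varepsilon<1$,
$$(1-\varepsilon-C/\Lambda)\,\chi_\Lambda*J\le\chi_\Lambda*h+C\varepsilon^{-1}\Lambda^{-2}E_\Lambda.\tag{B.3}$$

**Step 2.** Let $2\le s\le\Lambda$ and $G(x)=|x|^{1-d}1_{B_s}(x)$, so that $\int G=Cs$. The usual potential estimate for functions of bounded variation gives $|v-\eta_s*v|\le C\,G*|Dv|$ a.e. By (B.1),
$$|v-\eta_s*v|\le\min\{2,\ C\,G*J+C\,G*\sqrt j\}.$$
Use $\min(2,a+b)^2\le4a+2b^2$ and $(G*\sqrt j)^2\le Cs\,G*j$. This gives $|v-\eta_s*v|^2\le Cs\,G*J$, and therefore
$$\chi_\Lambda*|v-\eta_s*v|^2\le Cs^2\,\chi_\Lambda*J.\tag{B.4}$$

**Step 3.** For any translate $k$ of $k_{s,t}$, we have $\int k(\varrho-1)=\int[k(x+v)-k(x)]\,dx$. Expand to second order, use (A.2), and let $t\to\infty$. Since $v$ is bounded and $\phi\in\mathcal C_0$, we have $\eta_t*v\to0$ pointwise. Thus
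$$|\eta_s*v|\le C(s+|\cdot|)^{1-d}*|\varrho-1|+Cs^{-d-1}\chi_s*|v|^2.\tag{B.5}$$
The first term is at most $C\ell$, where $\ell=(1+|\cdot|)^{1-d}*|\varrho-1|$. Now $|\varrho-1|\le C(h+\sqrt h)$. Young's inequality for $h\in L^1$ and the Hardy–Littlewood–Sobolev inequality for $\sqrt h\in L^2$ show that $\ell\in L^{2d/(d-2)}$.

The second term in (B.5) is at most $C/s$, so its square is at most $Cs^{-d-2}\chi_s*|v|^2$. By (B.2),
$$\chi_\Lambda*|\eta_s*v|^2\le C\chi_\Lambda*\ell^2+Cs^{-2}E_\Lambda.\tag{B.6}$$

**Step 4.** Combine (B.4) and (B.6) with (B.3) for $\varepsilon=1/4$ and $\Lambda$ large. With $C$ depending only on $d$,
$$E_\Lambda\le C\chi_\Lambda*(s^2h+\ell^2)+C(s^2\Lambda^{-2}+s^{-2})E_\Lambda.$$
Fix $s$ large and take $\Lambda=\Lambda_0:=s^2$. The last term is finite and can be absorbed, so $E_{\Lambda_0}\in L^{d/(d-2)}$.

As $\Lambda\to\infty$, the functions $\Lambda^{-2}\chi_\Lambda$ stay bounded in $L^{d/2}$ and tend to zero uniformly. They therefore tend to zero weakly in $L^{d/2}$. By (B.2),
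$$\Lambda^{-2}E_\Lambda(0)\le C\int\Lambda^{-2}\chi_\Lambda E_{\Lambda_0}\longrightarrow0.\tag{B.7}$$
Evaluate (B.3) at zero, let $\Lambda\to\infty$, and then let $\varepsilon\to0$. This gives $J(\mathbb R^d)\le\mathcal I(\phi)$.

**Step 5.** Let $w_\varepsilon=(1-\varepsilon)\eta_\varepsilon*w$. Since $-\log\det$ is convex and decreasing,
$$j(D^2w_\varepsilon)\le j(\eta_\varepsilon*D^2w)\le\eta_\varepsilon*J.$$
The Hessian $D^2w_\varepsilon$ is bounded and at least $-(1-\varepsilon)I$. On compact sets of matrices $X>-I$, $j(X)$ is comparable to $\|X\|^2$. Hence $D^2w_\varepsilon\in L^2$.

Take a smooth cutoff $1_{B_1}\le\zeta\le1_{B_2}$. Set $w_{\varepsilon,N}=\zeta(\cdot/N)(w_\varepsilon-c_N)$, where $c_N$ is the mean of $w_\varepsilon$ on $B_{2N}\setminus B_N$. The remainder $D^2w_{\varepsilon,N}-\zeta(\cdot/N)D^2w_\varepsilon$ is supported in that annulus and is uniformly $O(1/N)$. By Poincaré's inequality, its squared $L^2$ norm is at most $CN^{-2}E_N(0)$, which tends to zero by (B.7).

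For large $N$ we thus have $I+D^2w_{\varepsilon,N}\ge\varepsilon I/2$, and
$$\int j(D^2w_{\varepsilon,N})\longrightarrow\int j(D^2w_\varepsilon)\le\mathcal I(\phi).$$
A diagonal choice gives the sequence $\phi_i$. Inequality (A.1) holds on $\mathcal C_{\rm sm}$ by (1.1) and dilation. It passes to $\nabla\phi$ at points of differentiability, and then to all subgradients.

**Step 6.** By (A.1), the set $\{\mathcal I\le a\}$ is relatively compact. After a common dilation, (B.5) shows that $\int\eta_sv_\phi\to0$ uniformly on it, so its closure lies in $\mathcal C_0$. On that closure, $\phi\mapsto\nu_\phi$ is vaguely continuous. Thus (2.1) shows that the set is closed. ∎

### B.3. Proof of Theorem A.2

Here stars denote Legendre transforms over $\mathbb R^d$. The functions $\phi^*$ and $\phi_0^*$ are finite and have the same Monge–Ampère measure $\nu_{\phi_0}$. Its density is smooth, positive and equal to one outside a compact set. Alexandrov solutions with such data are viscosity solutions [19, Chapter 1].

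Caffarelli and Li [7] proved that, for $d\ge3$, a convex viscosity solution of $\det D^2u=1$ outside a bounded set differs from a quadratic polynomial by $O(|y|^{2-d})$. Boundedness of $v_\phi$ forces the polynomial for $\phi^*$ to be $|y|^2/2+b\cdot y+c$. Hence $\phi^*-\phi_0^*-b\cdot y$ tends to a constant at infinity. By the comparison principle [19, Chapter 1] on large balls, it is constant.

This proves the first claim. It also gives $v_\phi=-b$ outside a compact set, so $b=0$ when $\phi\in\mathcal C_0$. ∎

### B.4. A mean square bound

Fix a compact set $K_0\subset\mathcal V$ whose interior contains $K$. We say that events hold *with overwhelming probability* if their complements have probability $O(n^{-M})$ for every $M$.

**Lemma B.1.** *Let $\delta=n^{-1/d}$. With overwhelming probability, $\int_{K_0}|\hat{\mathrm Q}_n-\mathrm Q|^2\le C\delta^2\log\log n$.*

As in [22], we bound the error by a duality gap. We then estimate that gap without global smoothness of $\psi$.

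*Proof.* **Step 1.** Put $D(u)=\psi(u)+\psi^*(\hat{\mathrm Q}_n(u))-u\cdot\hat{\mathrm Q}_n(u)\ge0$ and $\mathcal D=\int D\,dF$. For all $u'\in\mathbb R^d$,
$$D(u)\ge\hat{\mathrm Q}_n(u)\cdot(u'-u)-\psi(u')+\psi(u).\tag{B.8}$$
On $K_0$, take $u'=u+c(\hat{\mathrm Q}_n-\mathrm Q)(u)$ with $c$ small. This gives $D\ge c|\hat{\mathrm Q}_n-\mathrm Q|^2/2$ there, so it suffices to bound $\mathcal D$.

Realize $Y_i=\mathrm Q(\Phi(X_i))$, where the $X_i$ are independent with law $\mu$ and empirical measure $\hat\mu$. Let $W=(\hat\psi_n-\psi)\circ\Phi$, which is $C$-Lipschitz. Conjugacy gives $(\psi^*-\hat\psi_n^*)(Y_i)\le W(X_i)$. Hence
$$\mathcal D=\int(\psi-\hat\psi_n)\,dF+\int(\psi^*-\hat\psi_n^*)\,d\hat P_n\le\int W\,d(\hat\mu-\mu).$$

**Step 2.** Both $\psi\circ\Phi$ and $\hat\psi_n\circ\Phi$ are suprema of functions with uniformly bounded Hessians. Adding a fixed multiple of $|x|^2$ makes them convex functions $a$ and $\hat a$, with $W=\hat a-a$. For $0<t\le1$ and a.e. $x$, define
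$$b(x,t)=t^2+\sup_{|z|\le t}[a(x+z)-a(x)-\nabla a(x)\cdot z].$$
Then
$$b(x,t)\le Ct,\qquad\int_{\mathcal X}b(x,t)\,dx\le Ct^2.\tag{B.9}$$
For the second bound, note that the bracket is nonnegative and convex in $z$. Its supremum is therefore at most $2^d(\bar a-a)(x)$, where $\bar a(x)$ is the average of $a$ over $x+B_{2t}$. Integrate against a smooth compactly supported majorant of $1_{\mathcal X}$, and move the averaging onto that majorant. The same bounds hold for $\hat a$.

Taking $u=\Phi(x)$ and $u'=\Phi(x+z)$ in (B.8), and optimizing over $|z|\le t$, gives
$$t|\nabla W(x)|\le D(\Phi(x))+Cb(x,t)\quad\text{for a.e. }x\in\mathcal X.\tag{B.10}$$
The chain rule applies here because $\Phi\#\mu$ is absolutely continuous.

Let $W_\delta=\eta_\delta*W$. Convexity gives $W\le W_\delta+b(\cdot,\delta)$ and $\int(W_\delta-W)\,d\mu\le C\delta^2$. By (B.9) and Bernstein's inequality, $\int b(\cdot,\delta)\,d\hat\mu\le C\delta^2$ except with probability $e^{-cn\delta}$. So, with overwhelming probability,
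$$\mathcal D\le C\delta^2+\int W_\delta\,d(\hat\mu-\mu).$$

**Step 3.** There is a vector kernel with $|\Gamma(x',x)|\le C|x-x'|^{1-d}$ such that, for every smooth $g$, the function $g(x')-\int_{\mathcal X}\Gamma(x',x)\cdot\nabla g(x)\,dx$ is constant on $\mathcal X$. For a domain star-shaped with respect to a ball, this is Sobolev's representation [23, Section 1.1]. Our domain is a connected finite union of such domains, and the constants are matched by averaging over overlaps.

Extend $\Gamma$ by zero and convolve it in $x$ with $\eta_\delta$. The resulting kernel $\Gamma_\delta$ vanishes for $x$ outside the $\delta$-neighborhood $\mathcal X^\delta$, and $|\Gamma_\delta|\le C(\delta+|x-x'|)^{1-d}$. We have
$$\int W_\delta\,d(\hat\mu-\mu)=\int\xi\cdot\nabla W\,dx,\qquad\xi(x):=\int\Gamma_\delta(x',x)\,d(\hat\mu-\mu)(x').$$
Each $\xi(x)$ is a sum of independent centered terms bounded by $C\delta$, with total variance at most $C\delta^2$. Bernstein's and Markov's inequalities show that, with overwhelming probability, the set $\{|\xi|>\delta\log^2n\}$ contributes at most $\delta^2$ to the integral.

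Define a weight $q$ on $\mathcal X$ by $q(x)=\sum_tt^{-2}b(x,t)$, where $t$ runs over the numbers $2^i\delta$ in $[\delta,\delta\log^3n]$. Put $q=1/\delta$ on $\mathcal X^\delta\setminus\mathcal X$ and $q=0$ elsewhere. By (B.9),
$$q\le C/\delta,\qquad\int q\le C\log\log n.$$
Fix $\Lambda\ge1$ with $1/\Lambda\le\frac12\inf d\mu/dx$. Where $|\xi|\le\delta\log^2n$, apply (B.10) with the smallest listed $t\ge\Lambda(|\xi|+\delta)$. This gives
$$|\xi||\nabla W|\le\Lambda^{-1}1_{\mathcal X}\,D\circ\Phi+Cq\,(|\xi|^2+\delta^2).$$
On $\mathcal X^\delta\setminus\mathcal X$, the same inequality follows from $|\nabla W|\le C$. After integrating and absorbing $\mathcal D/2$,
$$\mathcal D\le C\|\xi\|_{L^2(q)}^2+C\delta^2\log\log n.$$

**Step 4.** The variable $\Xi=\|\xi\|_{L^2(q)}$ has mean at most $C\delta\sqrt{\log\log n}$. It is the supremum of $\int G\,d(\hat\mu-\mu)$ over the functions $G=\int\Gamma_\delta(\cdot,x)\cdot g(x)q(x)\,dx$ with $\|g\|_{L^2(q)}\le1$. By Cauchy–Schwarz,
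$$\|G\|_\infty^2\le C\delta^{1-d},\qquad\int G^2d\mu\le C\sup_{x'}\int|\Gamma_\delta(x',x)|q(x)\,dx\le C\delta^{-1+1/d}\log\log n.$$
For the last inequality, split the integral at $|x-x'|=\delta^{1/d}$.

Talagrand's inequality [5, Chapter 12] states that, with probability at least $1-e^{-z}$,
$$\Xi\le2\,\mathbb E\Xi+C\sup_G\|G\|_{L^2(\mu)}\sqrt{z/n}+C\sup_G\|G\|_\infty\,z/n.$$
For $z=\log^2n$, the last two terms are $o(\delta)$, since $d\ge3$. ∎

### B.5. Compactness of the local empirical potentials

Let $f_u$ and $p_u$ be the densities of $F$ and $P$ in the coordinates of Section 2.1, the latter being defined near zero. Put
$$\mathrm Q_u(x)=Z_u(\nabla\psi(u+S_u^{-1}x)),\qquad v_{n,u}=\nabla\phi^1_{n,u}-\mathrm Q_u.$$
Both $\mathrm Q_u$ and $\mathrm Q_u+v_{n,u}$ are gradients of convex functions. By (R), there are $\alpha,t_0\in(0,1)$ such that, for $u\in K_0$ and $|x|\le3t_0$,
$$|f_u(x)-1|+|p_u(x)-1|\le C|x|^\alpha,\qquad|\mathrm Q_u(x)-x|\le C|x|^{1+\alpha}\le|x|/4.\tag{B.11}$$
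Define
$$\nu^s_{n,u}=s^{-d}(Z_u/s)\#\hat P_n,\qquad\nu_{n,u}=\nu^{r_n}_{n,u},\qquad L_n(u;s,t)=\int k_{s,t}\circ Z_u\,d(\hat P_n-P).$$

**Lemma B.2.** *For each $M>0$ there are $C$ and events $\mathcal G_n$, with $\mathbb P(\mathcal G_n^c)\le n^{-M}$ for large $n$, on which:*

*(a) $\int_{K_0}|\hat{\mathrm Q}_n-\mathrm Q|\le Cn^{-1/d}\sqrt{\log\log n}=o(r_n)$;*

*(b) $|L_n(u;s,t)|\le Cr_n(r_n/s)^{1/2}$ for all $u\in K_0$ and $r_n\le s\le t\le t_0$;*

*(c) $|\hat P_n(\Pi)-P(\Pi)|\le C(\sqrt{P(\Pi)r_n^d}+r_n^d)$ for every parallelepiped $\Pi$.*

*Proof.* Part (a) follows from Lemma B.1. Part (c) is the relative deviation inequality for a Vapnik–Chervonenkis class [4, Section 5].

For (b), the function $k_{s,t}\circ Z_u$ is bounded by $Cs^{1-d}$ and has second moment at most $Cs^{2-d}$. It is Hölder in $(u,s,t)$ with a constant polynomial in $n$. A net of polynomial size therefore approximates these functions within $1/n$ on $\mathcal Y$. Bernstein's inequality and a union bound give $|L_n|\le C(r_n^{d/2}s^{1-d/2}+r_n^ds^{1-d})$, which implies (b). ∎

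**Lemma B.3.** *Let $u\in K_0$ and $0<s\le t\le t_0$. If $|v_{n,u}|\le V\le s/4$ a.e. on $B_{3t}$, then*
$$\Big|\int(\eta_s-\eta_t)v_{n,u}-L_n(u;s,t)\Big|\le CV(V/s+t^\alpha).$$

*Proof.* Write $k=k_{s,t}$ and $v=v_{n,u}$. The radial components of $\mathrm Q_u$ and $\mathrm Q_u+v$ exceed $t$ on $B_{3t}\setminus B_{2t}$, and they are nondecreasing along rays. Hence
$$L_n(u;s,t)=\int_{B_{3t}}[k(\mathrm Q_u+v)-k(\mathrm Q_u)]f_u\,dx.$$
By (A.2), (B.11) and Taylor's formula, the integrand differs from $Dk(x)v(x)$ by at most
$$CV^2(s+|x|)^{-d-1}+CV|x|^\alpha(s+|x|)^{-d}.$$
Integrate and use the identity in (A.2). ∎

The next lemma is deterministic. The samples for different $n$ need not be nested.

**Lemma B.4.** *Fix $M$. Take any sequence of samples in $\mathcal G_n$, with $n\to\infty$, and any $u_n\in K$. Along a subsequence, $\phi_{n,u_n}\to\phi\in\mathcal C_0$ and $\nu_{n,u_n}\to\nu_\phi$ vaguely.*

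*Proof.* **Step 1.** We first describe how to pass to a limit. Suppose that $u'_n\in K_0$, $s_n\to0$, and $|v_{n,u'_n}|\le Cs_n$ on balls $B_{N_ns_n}$ with $N_n\to\infty$. By (B.11), the functions $\phi_n=\phi^{s_n}_{n,u'_n}$ are locally equi-Lipschitz. Along a subsequence they converge to some $\phi$ with $|v_\phi|\le C$. By convexity, $v_{n,u_n'}(s_n\cdot)/s_n\to v_\phi$ almost everywhere and boundedly on balls.

For $g\in C_c$,
$$\int g\,d\nu^{s_n}_{n,u'_n}=\int g(\nabla\phi_n(x))f_{u'_n}(s_nx)\,dx.$$
Monotonicity along rays confines the integrand to a fixed ball. Thus $\nu^{s_n}_{n,u'_n}\to\nu_\phi$ vaguely.

**Step 2.** Let $\theta(u)=\operatorname{dist}(u,K_0^c)$. We claim that
$$\max\{\theta(u)^d|y-\mathrm Q(u)|:\ u\in K_0,\ y\in\partial\hat\psi_n(u)\}=O(r_n).\tag{B.12}$$
Suppose not. Let $(u'_n,y_n)$ be maximizers, and put $\theta_n=\theta(u'_n)$, $z_n=Z_{u'_n}(y_n)$, $s_n=|z_n|$ and $v_n=v_{n,u'_n}$. Along a subsequence, $r_n=o(\theta_n^ds_n)$. For a small fixed $c$, maximality and Lemma B.2(a) give
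$$|v_n|\le Cs_n\ \text{ on }B_{c\theta_n},\qquad\int_{B_{c\theta_n}}|v_n|=o(\theta_n^ds_n).\tag{B.13}$$

Monotonicity gives $(\mathrm Q_{u'_n}(x)+v_n(x)-z_n)\cdot x\ge0$. Hence $|v_n(x)|\ge s_n/4$ whenever $z_n\cdot x\ge s_n|x|/2$ and $|x|\le\min(s_n/8,c\theta_n)$. Comparison with (B.13) shows that $s_n=o(\theta_n)$.

Step 1 now applies. Since $s_n/r_n\to\infty$, Lemma B.2(c) gives $\nu_\phi=\mathrm{Leb}$. By Theorem A.2, $v_\phi$ is constant. It has norm one, because $z_n/s_n\in\partial\phi_n(0)$.

Apply Lemma B.3 with $V=Cs_n$, $s=\Lambda s_n$ and $t=\varepsilon\theta_n$, for $\Lambda$ large and $\varepsilon$ small. Both $\int\eta_tv_n$ and $L_n$ are $o(s_n)$, by (B.13) and Lemma B.2(b). Dividing by $s_n$ and passing to the limit gives $1\le C(\Lambda^{-1}+\varepsilon^\alpha)$. Since $C$ does not depend on $\Lambda$ or $\varepsilon$, this is a contradiction.

**Step 3.** By (B.12), $|v_{n,u_n}|\le Cr_n$ on a fixed ball. Step 1 with $s_n=r_n$ gives a limit $\phi$ and the convergence of the measures. Apply Lemma B.3 with $s=\Lambda r_n$ and a small fixed $t$. By Lemma B.2(a) and (b), the limit satisfies
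$$\Big|\int\eta_\Lambda v_\phi\Big|\le C(\Lambda^{-1/2}+t^\alpha).$$
Let $t\to0$ and then $\Lambda\to\infty$. This shows that $\phi\in\mathcal C_0$. ∎

### B.6. Proof of Theorem 3.2

Fix $g_1,g_2,\ldots\in C_c$ such that every $g\in C_c$ is a uniform limit of members with supports in a common compact set. These functions determine Radon measures and suffice in (2.1).

**Step 1 (a maximal inequality).** Let $n_l=\lceil e^{\sqrt l}\rceil$, so that $n_{l+1}/n_l\to1$. We claim that, for $g\in C_c$ and $a>\gamma$,
$$\mathbb P\big(\exists\,n\in[n_l,n_{l+1}),\ u\in K:\ \mathcal G_n\text{ holds and }H_g(\nu_{n,u})>a\big)\le n_l^{\gamma-a+o(1)}.\tag{B.14}$$
By (K), the set $K$ has an $n_l^{-1/d}$-net of $n_l^{\gamma+o(1)}$ points. Let $\bar u$ be a net point nearest to $u$, and put $G=g(Z_{\bar u}/r_{n_l})$.

The mesh is $o(r_n)$. Hence $G-g(Z_u/r_n)$ tends to zero uniformly, and it vanishes outside a parallelepiped of $P$-measure $O(r_n^d)$. By Lemma B.2(c) and (B.11), uniformly on $\mathcal G_n$,
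$$\sum_{i\le n}G(Y_i)-n\int(e^G-1)\,dP=(H_g(\nu_{n,u})+o(1))\log n.$$
For fixed $G$, the exponential of the left side is a nonnegative supermartingale started at one. Its maximal inequality and a union bound over the net prove (B.14).

**Step 2 (closed sets).** We may assume $\inf_{\mathcal E}\mathcal I>\gamma$. Take $\gamma<a<\inf_{\mathcal E}\mathcal I$ and $M>a$. There is $m$ such that, for $n\ge m$ and on $\mathcal G_n$,
$$(u,\phi_{n,u})\in\mathcal E\ \Longrightarrow\ \max_{i\le m}H_{g_i}(\nu_{n,u})>a.$$
Otherwise Lemma B.4 would produce a point of $\mathcal E$ with $\mathcal I\le a$. The upper bound in (ii) now follows from (B.14).

**Step 3 (open sets).** We may assume $\inf_{\mathcal O}\mathcal I<\infty$. Take $a>\inf_{\mathcal O}\mathcal I$ and $M>a+2$. By Theorem A.1, $\mathcal O$ contains a point $(u_0,\phi_0)$ with $\phi_0\in\mathcal C_{\rm sm}$ and $\mathcal I(\phi_0)<a$. Let $\varrho$ be the density of $\nu_{\phi_0}$.

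There is $m$ such that, for $n\ge m$ and on $\mathcal G_n$, the conditions $u\in K$, $|u-u_0|<1/m$ and
$$\Big|\int g_i\,d\nu_{n,u}-\int g_i\varrho\Big|\le1/m\qquad(i\le m)\tag{B.15}$$
imply $(u,\phi_{n,u})\in\mathcal O$. Otherwise Lemma B.4 would produce $(u_0,\phi)\notin\mathcal O$ with $\phi\in\mathcal C_0$ and $\nu_\phi=\nu_{\phi_0}$, contradicting Theorem A.2.

Choose a ball $B_N$ containing the supports of $\varrho-1,g_1,\dots,g_m$. Let $E_u$ be the event that (B.15) holds and $\nu_{n,u}(B_N)\le2\omega_dN^d$. It depends only on the observations in the window $\{|Z_u|<Nr_n\}$. Since $\mathrm Q$ is bi-Lipschitz on $K$, condition (K) provides $n^{\gamma+o(1)}$ points of $K$ within $1/m$ of $u_0$ whose windows are disjoint. In the rest of this step, $u$ ranges over these points.

Let $\tilde{\mathbb P}$ be the law of a Poisson process of intensity $nP$, used in place of $n\hat P_n$. Let $\mathbb P'$ be the law with intensity $n\varrho(Z_u/r_n)P$. Under $\mathbb P'$, the variables defining $E_u$ have variance $O(1/\log n)$, and their means tend to the corresponding integrals of $\varrho$. Thus $\mathbb P'(E_u)\to1$ uniformly in $u$. By (B.11), the relative entropy is
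$$\mathrm{KL}(\mathbb P'\,|\,\tilde{\mathbb P})=n\int(\varrho\log\varrho-\varrho+1)(Z_u/r_n)\,dP=(\mathcal I(\phi_0)+o(1))\log n.$$
The entropy inequality $\log\tilde{\mathbb P}(E_u)\ge-(\mathrm{KL}+\log2)/\mathbb P'(E_u)$ therefore gives, for large $n$,
$$\sigma_n:=\sum_u\tilde{\mathbb P}(E_u)\ge n^{\gamma-a}.$$
The events $E_u$ are independent under $\tilde{\mathbb P}$.

We return to the original sample. On a set of $P$-measure $\pi$, its likelihood ratio with respect to the Poisson process, at a configuration of $k$ points, is
$$\frac{n!}{(n-k)!\,n^k}(1-\pi)^{n-k}e^{n\pi}.$$
This tends to one uniformly when $k$ and $n\pi$ are $O(\log n)$. So the probabilities of $E_u$ and of $E_u\cap E_{u'}$ agree in the two models up to factors $1+o(1)$. The second moment inequality gives
$$\mathbb P\Big(\bigcup_uE_u\Big)\ge c\,\frac{\sigma_n^2}{\sigma_n+\sigma_n^2}\ge c\,n^{-(a-\gamma)_+}.$$
Subtracting $\mathbb P(\mathcal G_n^c)$ proves the lower bound in (ii).

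The Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$. Conditioning on this event also gives
$$\mathbb P(\mathcal L_n\cap\mathcal O=\emptyset)\le n^{-M}+e\sqrt n\,\exp(-n^{\gamma-a}).\tag{B.16}$$

**Step 4 (almost sure convergence).** Take $M=2$. By the Borel–Cantelli lemma and (B.14), almost surely $\mathcal G_n$ holds for large $n$ and $\limsup_n\sup_{u\in K}H_{g_i}(\nu_{n,u})\le\gamma$ for every $i$. By Lemma B.4, every sequence of points of $\mathcal L_n$, with $n\to\infty$, then has a subsequence converging to a point of $K\times\{\mathcal I\le\gamma\}$. If $\gamma=0$, this proves (i), since $\{\mathcal I=0\}$ is a single function by (A.1).

Let $\gamma>0$. By dilation, any open set meeting $K\times\{\mathcal I\le\gamma\}$ contains a point with $\mathcal I<\gamma$. We may then take $a<\gamma$ in (B.16), so almost surely that open set meets $\mathcal L_n$ for all large $n$. Apply this to finite covers of the compact limit set by balls of radius $1/i$, $i\ge1$. ∎

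### B.7. Proof of Theorem 3.1

By (3.1),
$$T_u\frac{\hat{\mathrm Q}_n(u)-\mathrm Q(u)}{r_n}\in\partial\phi_{n,u}(0),\qquad S_u\frac{\hat{\mathrm R}_n(\mathrm Q(u))-u}{r_n}\in\arg\min\phi_{n,u}.$$
Write either relation as $z_{n,u}\in\mathsf D(\phi_{n,u})$. Let $\Sigma_u$ be a continuous matrix function on $K$, not identically zero. We prove the conclusions for
$$\Delta_n=r_n\sup_{u\in K}|\Sigma_uz_{n,u}|,\qquad c_*=\kappa_d\max_K\|\Sigma_u\|.$$
The theorem is the case $\Sigma_u=T_u^{-1}$ or $\Sigma_u=S_u^{-1}$.

For $t>0$, let $\mathcal E_t$ be the closure of the set of $(u,\phi)$ such that $|\Sigma_uz|>t$ for some $z\in\mathsf D(\phi)$. By (P1) and (A.1), $\mathcal I\ge(t/c_*)^d$ on $\mathcal E_t$. If $\Delta_n>tr_n$, then $\mathcal L_n$ meets $\mathcal E_t$.

Conversely, let $a>(t/c_*)^d$. By (P2), there are $u\in K$ and $\phi\in\mathcal C_{\rm sm}$ with $\mathcal I(\phi)<a$, $\mathsf D(\phi)=\{z\}$ and $|\Sigma_uz|>t$. By (P1), the point $(u,\phi)$ has an open neighborhood $\mathcal O$ such that $\Delta_n>tr_n$ whenever $\mathcal L_n$ meets $\mathcal O$.

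Theorem 3.2(i) now gives the almost sure limit, and Theorem 3.2(ii) gives the tail exponent. By Lemma B.4 and (P1), $\Delta_n/r_n$ is bounded on $\mathcal G_n$, uniformly for large $n$. Elsewhere $\Delta_n\le C$. Since $M$ is arbitrary, convergence in every $L^q$ follows. ∎

### B.8. Proof of Corollary 3.1

For (i), note that $0\notin K$ and $\Delta_n^{\mathrm R}=O(r_n)$. Expand $|u|$ and $u/|u|$ to first order, and apply Section B.7 with $\Sigma_u=e_u^\top S_u^{-1}$ and $\Sigma_u=(I-e_ue_u^\top)S_u^{-1}/|u|$.

For (ii), let $c_\tau$ be the asserted limit and $\rho=(1-1/d)^{1/d}\kappa_d$. The contour $\mathcal K=\mathrm Q(\partial B_\tau)$ is a compact $C^1$ hypersurface in the interior of $\mathcal Y$. Its outer unit normal at $\mathrm Q(u)$ is $N_u=A(u)^{-1}e_u/|A(u)^{-1}e_u|$.

**Step 1.** Almost surely, $\hat\psi_n-\hat\psi_n(0)\to\psi-\psi(0)$ uniformly on $\mathcal U$. Indeed, the potentials are equi-Lipschitz, each limit solves the population dual problem, and its gradient is unique a.e. on the ball.

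Suppose that points $y_n$ of the symmetric difference $\hat{\mathbb K}_n(\tau)\triangle\mathbb K(\tau)$ converge to $y$. Limit points of $\mathrm R(y_n)$ and $\hat{\mathrm R}_n(y_n)$ maximize $u\cdot y-\psi(u)$ over $\mathcal U$. One has norm at most $\tau$ and another has norm at least $\tau$. The set of maximizers is convex, so it meets $\partial B_\tau$, and $y\in\mathcal K$. By Theorem 3.1 applied to a closed shell around $\partial B_\tau$, the symmetric difference lies within $O(r_n)$ of $\mathcal K$.

**Step 2.** Such points have the form $y=\mathrm Q(u)+br_nN_u$ with $|u|=\tau$ and $b=O(1)$. For any point of this form, put $z=bT_uN_u$ and $x=S_u(\hat{\mathrm R}_n(y)-u)/r_n$. Then $z\in\partial\phi_{n,u}(x)$. Theorem 3.2(i) for $K=\partial B_\tau$, together with (P1) and (A.1), gives $|x-z|\le\rho+o(1)$ uniformly. Moreover,
$$\frac{|\hat{\mathrm R}_n(y)|-\tau}{r_n}=b\,|A(u)^{-1}e_u|+(S_u^{-1}e_u)\cdot(x-z)+o(1).\tag{B.17}$$
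So, for each $\varepsilon>0$ and large $n$, the symmetric difference lies in $\{|b|\le c_\tau+\varepsilon\}$, and the points with $b=-c_\tau-\varepsilon$ belong to $\hat{\mathbb K}_n(\tau)$. This gives the upper bound.

**Step 3.** Let $u$ attain the maximum defining $c_\tau$, and let $0<b<c_\tau$ and $z=bT_uN_u$. Choose $x$ with $|x-z|<\rho$ that makes the main term of (B.17) negative. By (P2) and Theorem 3.2(i), there are $u_n\to u$ on the sphere with $\phi_{n,u_n}\to\phi\in\mathcal C_{\rm sm}$ and $\nabla\phi(x)=z$.

By (P1) and (B.17), the point $\mathrm Q(u_n)+br_nN_{u_n}$ lies in $\hat{\mathbb K}_n(\tau)$ for large $n$. Its distance from $\mathbb K(\tau)$ is $(b+o(1))r_n$. Let $b\uparrow c_\tau$. ∎
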